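# Cooperation in Threshold Public Projects: Hardness Beyond NP and Tight Additive Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

How hard is it to tell whether self-interested agents can fund a threshold public project? Chen, Tao and Yu proved that this question is NP-complete for pure Nash equilibria of their pivotal participation game. We strengthen their theorem in two directions.

First, it is NP-hard to distinguish games with a cooperative pure equilibrium from games in which nobody contributes in any correlated equilibrium. This holds even when all reward levels are equal and the endowments are exponentially close in ratio. Second, for general reward levels and endowments, deciding whether the project succeeds with positive probability in some mixed Nash equilibrium is $\mathrm{NP}^{\mathrm{PP}}$-hard, and a gap version is $\mathrm{NP}^{\mathrm{PP}}$-complete. The mixed problem stays NP-hard for unary inputs, where the pure and correlated problems are in P.

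We also address their open problem on additive approximation of interventions that induce a pure equilibrium. For both external investments and matching funds, an error of $\eta$ times the largest endowment is achievable in time polynomial in the input and $1/\eta$. Under the exponential time hypothesis, a polynomial dependence on $1/\eta$ is necessary. For matching funds we need a small margin below the cap on the rate, because without it even feasibility is NP-hard.

## 1 Introduction

Suppose that some landowners can create a nature reserve if they give up enough land, and that each parcel must be given whole. Everyone enjoys the reserve, but an owner gives her parcel only when it is needed and the reserve is worth more to her than the parcel. Can the reserve be created in equilibrium? If not, how cheaply can a sponsor bring it about?

Chen, Tao and Yu [1] model this situation as the *pivotal participation game*. Their main theorem states that deciding whether the project succeeds in some pure Nash equilibrium is NP-complete. The theorem leaves three possible ways around the hardness. The agents might have the same reward level, the numbers might be small, or the agents might randomize. We examine all three.

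We first show that similar agents and correlation do not help (Theorem 3.2). With one common reward level and endowments within a factor $1+2^{-n^\alpha}$, for any fixed $\alpha$, it is NP-hard to distinguish games with a cooperative pure equilibrium from games in which nobody contributes in any correlated equilibrium. Small numbers do help with pure and correlated equilibria (Proposition 3.3).

Our main result is that independent randomization makes the general problem much harder (Theorem 3.4). The problem becomes $\mathrm{NP}^{\mathrm{PP}}$-hard. By Toda's theorem [16], it therefore lies outside the polynomial hierarchy unless the hierarchy collapses. It also becomes strongly NP-hard. Both statements hold when just one agent violates the tractability condition of [1, Theorem 3.6].

| Equilibrium | Binary input | Unary input |
|---|---|---|
| Pure | NP-complete [1], now also for nearly identical agents | P |
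| Correlated | NP-complete, also for nearly identical agents | P |
| Mixed | $\mathrm{NP}^{\mathrm{PP}}$-hard; gap version $\mathrm{NP}^{\mathrm{PP}}$-complete | NP-hard; gap version NP-complete |

Then we turn to interventions that induce a pure equilibrium. Let $e_{\max}$ be the largest endowment. The guarantee stated in [1] is a cost of at most $\max\{\mathrm{OPT},e_{\max}\}$, and the hardness of additive approximation is left open there.

For external investments we obtain $\max\{\mathrm{OPT},\eta e_{\max}\}$ in time polynomial in the input and $1/\eta$ (Theorem 4.2). For matching funds we obtain additive error $\eta e_{\max}$ against every solution that stays slightly below the cap on the rate (Theorem 4.3). Under the exponential time hypothesis (ETH), the polynomial dependence on $1/\eta$ cannot be avoided (Theorem 4.6). We also find that the guarantee stated for matching funds in [1, Theorem 4.13] does not hold. We give a counterexample and prove that this guarantee is NP-hard to achieve (Theorem 4.5).

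**Related works.** The closest work is [1], whose results we cite by their numbers in the arXiv version. We know of no later improvement of them. Palfrey and Rosenthal [11] study pure and mixed equilibria of participation games with equal endowments. Network public goods games have their own hardness results, for pure equilibria [17] and for mixed ones [12, 4], and those reductions rely on the network.

Deciding whether a bimatrix game has a second equilibrium is NP-hard [6, 2]. Schoenebeck and Vadhan [15] classify questions about equilibria with payoff guarantees when payoffs are given by arbitrary circuits, and counting classes arise there too. In our game an agent is described by just two numbers.

We borrow three ideas. A player of weight one counts subset sums, as in hardness proofs for voting power [14]. Kaczmarek and Rothe [8] use such counting to prove $\mathrm{NP}^{\mathrm{PP}}$-completeness of control problems in weighted voting games. In those problems the distribution over coalitions is fixed by the power index, whereas we must force it through incentives and exclude every other equilibrium. Our linear program for correlated equilibria follows the approach of [13], and our approximation algorithms use the subset-sum trimming rule of [9].

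## 2 Model

A game $(\vec e,\vec m,\tau)$ has $n$ agents. Agent $i$ has a positive integer *endowment* $e_i$ and a rational *reward level* $0<m_i<1$, and the *threshold* $\tau$ is a positive integer. Rational endowments and thresholds can be scaled to integers. Let $S$ be the set of participating agents, and put $e(S)=\sum_{i\in S}e_i$ and $W=e([n])$. The other agents *free ride*. The project *succeeds* if $e(S)\ge\tau$, and
$$U_i(S)=e_i\mathbf 1[i\notin S]+m_if(e(S)),\qquad f(x)=x\,\mathbf 1[x\ge\tau].$$
We write
$$r_i=e_i/m_i,\qquad l_i=\max\{\tau,r_i\},\qquad D_i(S)=f(e(S\cup\{i\}))-f(e(S\setminus\{i\})).$$
Agent $i$'s gain from participating is $m_i(D_i(S)-r_i)$. Note that $r_i>e_i$.

In a *mixed profile* $q$, each agent $i$ free rides independently with probability $q_i$, and $D_i$ denotes $\mathbb E[D_i(S)]$. The profile is a (well-supported) *$\gamma$-equilibrium* if for all $i$,
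$$q_i<1\ \Rightarrow\ m_i(D_i-r_i)\ge-\gamma,\qquad q_i>0\ \Rightarrow\ m_i(D_i-r_i)\le\gamma .$$
A *mixed Nash equilibrium* is a $0$-equilibrium, and it is *pure* if $q\in\{0,1\}^n$. A distribution over sets $S$ is a *correlated equilibrium* if for all $i$,
$$\mathbb E\big[\mathbf 1[i\in S](D_i(S)-r_i)\big]\ \ge\ 0\ \ge\ \mathbb E\big[\mathbf 1[i\notin S](D_i(S)-r_i)\big].\tag{1}$$
An equilibrium is *cooperative* if the project succeeds with positive probability. The *trivial* profile, in which nobody participates, is always an equilibrium.

## 3 Best Response and Equilibria

Call $i\in S$ *pivotal* if $e(S)-e_i<\tau\le e(S)$. For $i\in S$, the value $D_i(S)$ is $e(S)$ if she is pivotal, $0$ if the project fails, and $e_i$ if it succeeds without her. This gives the following characterization.

**Proposition 3.1** ([1, Proposition 3.4]). *A nonempty set $S$ is a cooperative pure equilibrium if and only if $l_i\le e(S)<\tau+e_i$ for all $i\in S$.*

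### 3.1 Pure and Correlated Equilibria

**Theorem 3.2.** *Fix an integer $\alpha\ge1$. Consider games in which all reward levels are equal and $\max_ie_i\le(1+2^{-n^\alpha})\min_ie_i$. It is NP-hard to distinguish games with a cooperative pure equilibrium from games whose only correlated equilibrium is trivial. On these games, deciding the existence of a cooperative pure equilibrium, or of a cooperative correlated equilibrium, is NP-complete.*

*Proof.* We reduce from Subset Sum [5]: given positive integers $c_1,\dots,c_p$ with sum $C$ and a target $1\le t\le C$, decide whether some subset sums to $t$. Let $H=C+1$ and $k=p+3$, and take an integer $N\ge3k^4H^2$.

The game has $p$ *item* agents with endowments $N-c_i$, two *poor* agents with endowment $N-H$, and $p+1$ *rich* agents with endowment $N$. Set
$$L=kN-2H-t,\qquad \tau=(k-1)N-H-t+1,\qquad m_i=N/L .$$
Taking also $N\ge H(2^{n^\alpha}+1)$ gives the stated ratio of endowments. Rich agents have $r_i=L$, and all agents satisfy
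$$kN-2kH\le L-kH\le r_i\le L.\tag{2}$$

Consider a nonempty set $S$. If $|S|<k$, then $e(S)\le(k-1)N\le r_i-1$ for all $i$. If $|S|>k$, then $e(S)-e_i\ge kN-3H\ge\tau$ for all $i\in S$.

Suppose $|S|=k$, so that $S$ contains a rich agent. If $S$ has at most one poor agent, removing its poorest member leaves at least $(k-1)N-C\ge\tau$. If $S$ has both poor agents, let $c(S)$ be the sum of $c_i$ over its item agents. Then
$$e(S)=L+t-c(S),\qquad e(S)-(N-H)=\tau-1+t-c(S).$$
If $c(S)<t$, the project succeeds without one poor agent. If $c(S)>t$, then $e(S)\le L-1$. If $c(S)=t$, then $S$ is a cooperative equilibrium by Proposition 3.1.

In a YES instance, a solution together with both poor agents can be filled up to size $k$ with rich agents. This gives a cooperative pure equilibrium.

In a NO instance, we have shown that
$$\text{every nonempty }S\text{ has a member }i\text{ with }e(S)-e_i\ge\tau\text{ or }r_i\ge e(S)+1.\tag{3}$$
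Let $\lambda_i=k^2H$ for rich agents and $\lambda_i=1$ for the others. Put $\Psi(S)=\sum_{i\in S}\lambda_i(D_i(S)-r_i)$. We claim that $\Psi(S)<0$ for all nonempty $S$. There are three cases, and we use (2) and $D_i(S)\le e(S)$.

- If $|S|\ne k$, every term is negative.
- If $|S|=k$ and the project succeeds without some member $i$, her term is at most $e_i-r_i\le-N$. Each other term is at most $k^2H\cdot2kH$, so $\Psi(S)\le-N+2k^4H^2<0$.
- Otherwise $|S|=k$ and $e(S)\le L-1$. Each rich member contributes at most $-k^2H$, and each of the at most $k-1$ other members contributes at most $kH$.

By (1), a correlated equilibrium has $\mathbb E[\Psi(S)]\ge0$. Hence $S=\emptyset$ with probability one.

Membership in NP is clear for pure equilibria. For correlated equilibria, maximize the probability of success subject to (1). An optimal vertex has at most $2n+1$ sets in its support and has polynomial size, so it is a certificate. ∎

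This hardness needs large numbers.

**Proposition 3.3.** *The existence of a cooperative pure equilibrium, and of a cooperative correlated equilibrium, can be decided in time polynomial in $W$ and the input length.*

*Proof.* For pure equilibria, try each integer $x\in[\tau,W]$. Test by dynamic programming whether $x$ is a subset sum of the agents with $l_i\le x<\tau+e_i$.

For correlated equilibria, build one network for each $x\in\{0,\dots,W\}$. Its nodes are the pairs $(i,y)$ with $0\le i\le n$ and $0\le y\le x$. Arcs lead from $(i-1,y)$ to $(i,y)$ and to $(i,y+e_i)$. Paths from $(0,0)$ to $(n,x)$ correspond to sets with $e(S)=x$.

A distribution over sets gives flows of total value one in these networks, and the converse holds by path decomposition. Now $D_i(S)$ depends only on $e(S)$ and on whether $i\in S$. So (1) and the probability of success are linear in the flows, and we solve the resulting linear program. ∎

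### 3.2 Mixed Nash Equilibria

**Theorem 3.4.** *Given a game and a rational $\gamma>0$, consider the promise problem of distinguishing the following cases.*

- *YES: in some mixed Nash equilibrium the project succeeds with probability at least $1-1/n$.*
- *NO: the only $\gamma$-equilibrium is trivial.*

*This problem is $\mathrm{NP}^{\mathrm{PP}}$-complete. It is NP-complete when all integers in the input, including numerators and denominators, are written in unary. Both hardness results hold even if $e_i/m_i\le\tau$ for all agents but one.*

*In particular, deciding whether a game has a cooperative mixed Nash equilibrium is $\mathrm{NP}^{\mathrm{PP}}$-hard and strongly NP-hard.*

If $e_i/m_i\le\tau$ for all agents, cooperation is possible exactly when $W\ge\tau$ [1, Theorem 3.6]. So one exceptional agent is the fewest possible.

We derive both lower bounds from one intermediate problem.

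#### 3.2.1 A Selection Problem

An instance of *Selection* consists of a finite set $I\subset\mathbb Z^2$ of *items*, a target $T\in\mathbb Z^2$, and integers $d\ge4$ and $c\ge1$. A *column* consists of all items with a given first coordinate. A *solution* is a set of $d$ items with sum $T$. We consider only instances that have at least $d$ columns and in which no solution has two items from one column. A *selection* picks one item from each column. The question is whether some selection contains at least $c$ solutions.

**Lemma 3.5.** *Selection is $\mathrm{NP}^{\mathrm{PP}}$-hard. It is NP-hard when $d=4$ and both $c$ and the coordinates are polynomially bounded.*

*Proof.* For the second claim we reduce from unweighted Max-Cut [5], with required cut size $c$. Replace each edge by two opposite arcs. Label the vertices and arcs with positive integers $\varphi$ so that no nontrivial integer combination of labels with total absolute coefficient at most $12$ vanishes. A greedy choice gives polynomially bounded labels, because each new label must avoid only polynomially many values.

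A vertex $u$ has the two items $(\varphi_u,\beta\varphi_u)$ for $\beta\in\{0,1\}$. An arc $a=(u,v)$ has the items $(\varphi_a,0)$ and $(-\varphi_a-\varphi_u-\varphi_v,\,-\varphi_u)$. Each arc item is alone in its column, so selections correspond to cuts. Let $T=(0,0)$ and $d=4$.

If four first coordinates sum to zero, they cancel as formal combinations of labels. The four items are then the two items of an arc $(u,v)$, one item of $u$, and one item of $v$. The second coordinates cancel exactly when $\beta_u=1$ and $\beta_v=0$. Thus the number of solutions in a selection is the size of its cut.

For the first claim we reduce from E-MAJSAT, which is $\mathrm{NP}^{\mathrm{PP}}$-complete [10]. Given a Boolean formula $F(x,y)$, it asks whether some $x\in\{0,1\}^s$ makes $F$ true for more than half of all $y\in\{0,1\}^{s'}$. Write $F$ as a NAND circuit that uses every variable and has at least two gates. For a gate $g=\mathrm{NAND}(a,b)$, introduce a variable $g'$ and the equation $a+b+2g-g'=2$. Add an equation that sets the output to $1$. The $0/1$ solutions of this system correspond bijectively to satisfying assignments.

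Multiply the $j$th equation by $10^j$ and add the equations. This gives one equation $\sum_{i=1}^pv_i\beta_i=t$ with the same $0/1$ solutions and with all $v_i\neq0$. Let $\beta_1,\dots,\beta_s$ be the variables $x$, and put $Q=\sum_i|v_i|+|t|+2$. For $\beta\in\{0,1\}$, create the items
$$\big(Q^i+\beta v_i,\ -\beta Q^i\mathbf 1[i\le s]\big)\quad(1\le i\le p),\qquad \big(Q^{p+i},\ \beta Q^i\big)\quad(1\le i\le s).$$
Let $d=p+s$, $T=(t+\sum_{i=1}^{d}Q^i,\,0)$ and $c=2^{s'-1}+1$.

Each item of the first kind is alone in its column, so selections correspond to vectors $x$. Compare digits in base $Q$. A solution has exactly one item for each exponent $1,\dots,d$. Its items of the first kind solve the equation, and its items of the second kind repeat $\beta_1,\dots,\beta_s$. Conversely, every such set is a solution. Hence the selection $x$ contains one solution for each $y$ that satisfies $F(x,y)$. ∎

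#### 3.2.2 The Game

Fix an instance of Selection with $h$ columns, numbered by increasing first coordinate. Let the integer $R\ge1$ bound the absolute values of all coordinates of the items and of $T=(x_T,y_T)$. Put $G=20cdhR$ and $M=4dGR$. Define the *weight* $w_j$ of an item $j=(x_j,y_j)$, and a number $\sigma$, by
$$w_j=2(M+Gx_j+y_j),\qquad\sigma=2(dM+Gx_T+y_T).$$
Let $a_b$ be the least weight in column $b$, and put $a_0=0$ and $A=\sum_ba_b$. Since $|Gx+y|\le M/(2d)$ for the items and the target, and $G>(d+1)R$, the following hold.

- **(W1)** A set of items has weight $\sigma$ if and only if it is a solution.
- **(W2)** $(d-1)w_{\max}<\sigma$ and $w_{\max}+1<2w_{\min}$.
- **(W3)** The weights in column $b$ lie in $[a_b,a_b+4R]$, and $a_b-a_{b-1}\ge G>4R$.

For (W1), the bound on $|Gx+y|$ forces the set to have $d$ items, and the bound on $G$ then separates the two coordinates. Now set
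$$Z=100c\sigma(2h)^d,\qquad\tau=Z^5,\qquad\varepsilon=Z^{-7},\qquad\varepsilon'=Z^3\varepsilon^{d-2},\qquad\gamma=\varepsilon^d/2 .$$
The game has the following *ordinary* agents. Their reward levels are defined by $r_i=e_i+\tau\kappa_i$.

| Agent | $e_i$ | $\kappa_i$ |
|---|---|---|
| item $j\in I$ | $w_j$ | $(h-1)\varepsilon\varepsilon'$ |
| guard $b\in[h]$ | $\sigma-a_b+1$ | $(h-b+1-1/\sigma)\varepsilon$ |
| partner | $\sigma-w_{\max}-1$ | $\binom h2\varepsilon^2$ |
| counter | $1$ | $(c-1/4)\varepsilon^d$ |

There is one more agent, the *anchor*, numbered $0$. Her endowment is chosen so that $W=\tau+\sigma$, and
$$r_0=W-\varepsilon(A+4Rh+1).$$

The anchor tolerates very little free riding in expectation. The guards require free riding in every column, and together with the anchor they fix its probability at about $\varepsilon$ per column. The counter then participates only if the free riders form a solution often enough. The partner allows exactly one item per column to randomize.

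We check the parameters. We have $n\le Z$ and $A+4Rh+2\le2h\sigma\le Z$. Ordinary agents have $e_i\le\sigma$ and $0<\tau\kappa_i\le1$, so $r_i\le\tau$. The anchor has $\max\{\sigma,W/2\}<e_0<r_0<W$. Hence $1/2\le m_i<1$ for all agents. All numerators and denominators are at most $Z^{O(d)}$. So the construction takes polynomial time, and it produces polynomially bounded numbers on the instances in the second claim of Lemma 3.5.

Let $Y$ be the total endowment of the ordinary agents who free ride, and let $Y_{-i}$ be this total without agent $i$. The project succeeds exactly when the anchor participates and $Y\le\sigma$. Therefore
$$D_0=\mathbb E\big[(W-Y)\mathbf 1[Y\le\sigma]\big].\tag{4}$$
For an ordinary agent, define
$$\pi_i=\Pr[\sigma-e_i<Y_{-i}\le\sigma],\qquad P_i=\Pr[Y_{-i}>\sigma-e_i].$$
Suppose the anchor participates. Then $D_i(S)-e_i$ is $0$ if $Y_{-i}\le\sigma-e_i$. It lies in $[\tau-\sigma,\tau]$ on the event defining $\pi_i$, and it equals $-e_i\ge-\sigma$ otherwise. Thus
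$$D_i=(1-q_0)(e_i+\tau\Phi_i),\qquad\text{where}\quad\pi_i-\frac\sigma\tau P_i\le\Phi_i\le\pi_i.\tag{5}$$
Here $\Phi_i$ is a polynomial in the probabilities of the ordinary agents. When $q_0=0$, the sign of agent $i$'s gain from participating is the sign of $\Phi_i-\kappa_i$.

#### 3.2.3 From an Equilibrium to a Selection

**Lemma 3.6.** *If the game has a nontrivial $\gamma$-equilibrium, then some selection contains at least $c$ solutions.*

*Proof.* Since $m_i\ge1/2$, every agent with $q_i<1$ has $D_i\ge r_i-\varepsilon^d$. If $q_0=1$, then $D_i=0$ for all ordinary agents, and the profile is trivial. So $q_0<1$. By (4), $D_0\le W-\mathbb E[Y]$, and hence
$$\sum_{i\ne0}e_iq_i\le\varepsilon(A+4Rh+2)\le Z\varepsilon<1.\tag{6}$$
In particular every ordinary agent has $q_i<1$. By (5), she satisfies
$$\pi_i\ge\kappa_i-\varepsilon^d/\tau.\tag{7}$$

*The guards.* Let $\varepsilon t_b$ be the sum of $q_i$ over the ordinary agents with $e_i\ge a_b$. The event $Y\ge a_b$ requires one such free rider or at least two ordinary free riders. By (6), guard $b$ therefore has
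$$\pi_i\le\Pr[Y\ge a_b]\le\varepsilon t_b+(Z\varepsilon)^2.$$
Together with (7), this gives
$$s_b:=t_b-(h-b+1)+2/\sigma\ge0 .$$

By telescoping, we have
$$\varepsilon\sum_b(a_b-a_{b-1})t_b\le\sum_{i\neq0}e_iq_i,\qquad\sum_b(a_b-a_{b-1})(h-b+1)=A.$$
Using (6) and $h\ge4$, we get
$$\sum_b(a_b-a_{b-1})s_b\le4Rh+2+2a_h/\sigma\le5Rh .$$
By (W3), $s_b\le5Rh/G=1/(4cd)$ for all $b$.

The sum of $q_j$ over column $b$ is at most $\varepsilon(t_b-t_{b+1})$ for $b<h$, and at most $\varepsilon t_h$ for $b=h$. In both cases it is at most
$$\mu:=\varepsilon\Big(1+\frac1{4cd}\Big).$$

*The counter.* For the counter, $\pi_i=\Pr[Y_{-i}=\sigma]$. The guards and the partner have odd endowments greater than $\sigma/2$, while $\sigma$ and the item weights are even. So $Y_{-i}=\sigma$ is possible only when no guard or partner free rides. By (W1),
$$\pi_i\le\sum_{X\text{ a solution}}\ \prod_{j\in X}q_j .$$

Draw a random selection, independently across columns, so that each item $j$ is picked with probability at least $q_j/\mu$. The items of a solution lie in different columns. Hence the expected number of solutions in this selection is at least $\pi_i/\mu^d$. If every selection contained at most $c-1$ solutions, we would have
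$$\pi_i\le(c-1)\mu^d\le(c-1)\Big(1+\frac1{2c}\Big)\varepsilon^d<\Big(c-\frac12\Big)\varepsilon^d .$$
This contradicts (7). ∎

#### 3.2.4 From a Selection to an Equilibrium

**Lemma 3.7.** *If some selection contains at least $c$ solutions, then the game has a mixed Nash equilibrium in which the project succeeds with probability at least $1-1/n$.*

*Proof.* Let $j_1,\dots,j_h$ be the selection. For $u=(u_0,\dots,u_h)\in[-1/Z,1/Z]^{h+1}$, define a profile as follows. Item $j_b$ free rides with probability $\varepsilon(1+u_b)$, the partner free rides with probability $\varepsilon'(1+u_0)$, and everyone else participates.

Since $d\ge4$, we have $\varepsilon'\le Z^{-4}\varepsilon$, so $\sum_iq_i\le2h\varepsilon$. We use two consequences. The probability that a given set $X$ is exactly the set of free riders is at least $(1-2h\varepsilon)\prod_{i\in X}q_i$. The probability that at least $k$ items free ride is at most $(2h\varepsilon)^k$.

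By (W2), failure requires either the partner and at least two items, or at least $d$ items, to free ride. Therefore
$$\Pr[Y>\sigma]\le2\varepsilon'(2h\varepsilon)^2+(2h\varepsilon)^d\le Z^4\varepsilon^d\le1/n.\tag{8}$$

*Estimates for the items and the partner.* For any item $j$, selected or not, put
$$\xi_j=(1+u_0)\sum_{b:\,j_b\ne j}(1+u_b)\le2h .$$
By (W2), the event defining $\pi_j$ occurs when the other free riders are the partner and exactly one item. The event defining $P_j$ requires either the partner and another item, or at least $d-1$ other items. So
$$(1-2h\varepsilon)\varepsilon\varepsilon'\xi_j\le\pi_j\le P_j\le\varepsilon\varepsilon'\xi_j+(2h\varepsilon)^{d-1}\le\varepsilon\varepsilon'(\xi_j+Z^{-2}).$$
Since $4h^2\varepsilon+(2h+1)\sigma/\tau\le Z^{-2}$, inequality (5) gives
$$\big|\Phi_j/(\varepsilon\varepsilon')-\xi_j\big|\le Z^{-2}.\tag{9}$$

Denote the partner by $*$, and put $\xi_*=\sum_{1\le b<b'\le h}(1+u_b)(1+u_{b'})\le h^2$. The event defining $P_*$ is that at least two items free ride. The event defining $\pi_*$ occurs when exactly two do. Hence $(1-2h\varepsilon)\varepsilon^2\xi_*\le\pi_*\le P_*\le\varepsilon^2\xi_*$, and
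$$\big|\Phi_*/\varepsilon^2-\xi_*\big|\le Z^{-2}.\tag{10}$$

*Exact indifference.* Define a continuous map $g$ and a linear map $\Lambda$ by
$$g_0(u)=\frac{\Phi_*/\varepsilon^2-\binom h2}{h-1},\qquad g_b(u)=\frac{\Phi_{j_b}}{\varepsilon\varepsilon'}-(h-1),$$
$$(\Lambda u)_0=\sum_{b\ge1}u_b,\qquad(\Lambda u)_b=(h-1)u_0+\sum_{b'\ge1,\ b'\ne b}u_{b'},$$
for $b\in[h]$. Expanding $\xi_{j_b}$ and $\xi_*$ in (9) and (10) shows that $\|g(u)-\Lambda u\|_\infty\le hZ^{-2}$.

If $\Lambda u=v$, then
$$h(h-1)u_0=\sum_{b\ge1}v_b-(h-1)v_0,\qquad u_b=(h-1)u_0+v_0-v_b .$$
So $\Lambda$ is invertible and $\|u\|_\infty\le4\|v\|_\infty$. Because $4h\le Z$, the map $u\mapsto\Lambda^{-1}(\Lambda u-g(u))$ sends the cube $[-1/Z,1/Z]^{h+1}$ into itself. Brouwer's theorem gives a fixed point, and there $g(u)=0$. At this point the selected items and the partner are exactly indifferent.

*The remaining agents.* We check that each of them is willing to participate.

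- An unselected item has $\xi_j\ge h(1-1/Z)^2\ge h-1/2$. By (9), $\Phi_j>\kappa_j$.
- For guard $b$, the event defining $\pi_i$ occurs when the only free rider is one of $j_b,\dots,j_h$. Also $P_i\le2h\varepsilon$. By (5),
$$\Phi_i\ge(1-2/Z)(h-b+1)\varepsilon-2h\varepsilon\sigma/\tau\ge(h-b+1-3h/Z)\varepsilon\ge\kappa_i .$$
- For the counter, the $c$ solutions give $\pi_i\ge c(1-2h\varepsilon)(1-1/Z)^d\varepsilon^d$. Also $P_i\le\pi_i+Z^4\varepsilon^d$ by (8). By (5),
$$\Phi_i\ge c\Big(1-\frac{d+2}Z\Big)\varepsilon^d-\frac\sigma Z\varepsilon^d\ge\kappa_i .$$
- For the anchor, (W3) gives
$$\mathbb E[Y]\le(1+1/Z)\varepsilon(A+4Rh)+2\sigma\varepsilon'\le\varepsilon(A+4Rh+1/2).$$
By (8), $W\Pr[Y>\sigma]\le2Z^9\varepsilon^4\le\varepsilon/2$. So (4) yields $D_0\ge W-\mathbb E[Y]-W\Pr[Y>\sigma]\ge r_0$.

The profile is a Nash equilibrium, and (8) bounds its probability of failure. ∎

*Proof of Theorem 3.4.* Lemmas 3.5, 3.6 and 3.7 prove both hardness claims.

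For membership, take the equilibrium of a YES instance and round each $q_i$ down to a multiple of $2^{-b}$, where $b$ is the least positive integer with $2^b\ge nW/\gamma$. The profile stays nontrivial, and no action enters a support. Since $0\le D_i(S)\le W$, each $D_i$ changes by at most $\gamma$. The result is a nontrivial $\gamma$-equilibrium of polynomial size, which a NO instance does not have.

To verify such a profile, we compute each $D_i$ exactly. This can be done with a $\#\mathrm P$ oracle, and $\mathrm{NP}^{\#\mathrm P}=\mathrm{NP}^{\mathrm{PP}}$. For unary inputs it can be done in polynomial time by dynamic programming over the total contribution. ∎

## 4 Interventions

As in [1], this section concerns pure equilibria. An *external investment* $\delta\ge0$ replaces $e(S)$ by $e(S)+\delta$ in the argument of $f$, and it costs $\delta$. A *matching fund* with rate $\rho\ge0$ replaces $e(S)$ by $(1+\rho)e(S)$, and it costs $\rho e(S)$. The rate must be below the cap $\bar\rho=1/\max_im_i-1$.

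A pair $(S,\delta)$ or $(S,\rho)$ is *valid* if $S$ is a cooperative equilibrium after the intervention. By [1, Propositions 4.1 and 4.8], for nonempty $S$ and $\rho<\bar\rho$ this means, respectively,
$$l_i\le e(S)+\delta<\tau+e_i\quad\text{for all }i\in S,\tag{11}$$
$$l_i\le(1+\rho)e(S)<\tau+(1+\rho)e_i\quad\text{for all }i\in S.\tag{12}$$
The empty set is valid exactly under an external investment $\delta\ge\tau$. We write $\mathrm{OPT}$ for the least cost of a valid pair.

Both algorithms use the following lemma. Its method is due to [9], and we include a proof of the form that we need.

**Lemma 4.1.** *Given a set $K$ of agents and rationals $B>0$ and $0<\theta<1$, one can find $S\subseteq K$ with $e(S)<B$, in time polynomial in the input and $1/\theta$, such that one of the following holds:*

1. *$e(S)$ is the largest subset sum of $K$ below $B$;*
2. *$e(S)\ge(1-\theta)B$ and $B\le e(K)$.*

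*Proof.* If $e(K)<B$, return $K$. Otherwise divide $[0,B)$ into $\lceil1/\theta\rceil$ equal intervals. Starting from the list $\{0\}$, process the agents in turn, and store a witnessing set with each sum. For agent $i$, the *candidates* are the values $x$ and $x+e_i$ below $B$, for $x$ in the list. If a candidate is at least $(1-\theta)B$, return its set. Otherwise keep only the smallest and largest candidate in each interval.

Suppose we never return early. We claim that every subset sum $x<B$ of the processed agents lies between two listed sums that differ by at most $\theta B$.

Let $x^-\le x\le x^+$ be such a pair before agent $i$ is processed, and suppose $x+e_i<B$. Then $x^-+e_i$ is a candidate, so it is less than $(1-\theta)B$. Hence $x^++e_i<B$ is a candidate too, and the claim holds for the candidates.

Now consider the nearest candidates on the two sides of a subset sum. If they lie in different intervals, both are kept. If they lie in the same interval, its smallest and largest candidates can replace them. This proves the claim. Applied to the largest subset sum below $B$, it shows that this sum is in the final list. ∎

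### 4.1 External Investment

**Algorithm 1.**

*Input:* a game and a rational $0<\eta<1$. *Output:* a valid intervention.

1. Record $(\emptyset,\tau)$.
2. For each $L\in\{l_1,\dots,l_n\}$ and each agent $j$ with $L<\tau+e_j$:
   - let $K=\{i:l_i\le L,\ e_i\ge e_j\}$ and $B=\tau+e_j$;
   - obtain $S$ from Lemma 4.1 with $\theta=\eta/n$;
   - record $(S,\max\{0,L-e(S)\})$.
3. Return the cheapest recorded pair.

**Theorem 4.2.** *Algorithm 1 runs in time polynomial in the input and $1/\eta$. It returns a valid external investment of cost at most $\max\{\mathrm{OPT},\eta e_{\max}\}$.*

*Proof.* A pair recorded in Step 2 has $L\le e(S)+\delta<B$, so it is valid by (11).

Let $(S^*,\delta^*)$ be optimal. Step 1 covers the case $S^*=\emptyset$. Otherwise take $L=\max_{i\in S^*}l_i$, and let $j$ be a poorest member of $S^*$. By (11), we have $L<B$, $S^*\subseteq K$, $e(S^*)<B$ and $\delta^*\ge L-e(S^*)$.

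In the first case of Lemma 4.1, $e(S)\ge e(S^*)$, so $\delta\le\delta^*$. In the second case, $\delta\le B-e(S)\le\theta B\le\theta ne_{\max}=\eta e_{\max}$. ∎

### 4.2 Matching Funds

**Theorem 4.3.** *Let $0<\eta<1$. There is an algorithm, polynomial in the input and $1/\eta$, with the following guarantee. For every valid $(S^*,\rho^*)$ with $1+\rho^*<(1-\eta/n)(1+\bar\rho)$, it returns a valid matching fund of cost at most $\rho^*e(S^*)+\eta e_{\max}$.*

*Proof.* For every $L\in\{l_1,\dots,l_n\}$ and every agent $j$, define $K$ and $\theta$ as in Algorithm 1. Apply Lemma 4.1 with
$$B=\min\Big\{\tau+e_j,\ \frac{e_jL}{L-\tau}\Big\},$$
where the second term is infinite if $L=\tau$. If $S\neq\emptyset$, set $1+\rho=\max\{1,L/e(S)\}$, and record $(S,\rho)$ provided that $\rho<\bar\rho$. Return the cheapest recorded pair, if there is one.

The inequality $e(S)<B$ is equivalent to
$$\max\{1,L/e(S)\}\,(e(S)-e_j)<\tau.\tag{13}$$
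So every recorded pair satisfies (12).

Now choose $L$ and $j$ from $S^*$ as in the previous proof. By (12), $1+\rho^*\ge\max\{1,L/e(S^*)\}$ and $S^*$ satisfies (13). Thus $S^*\subseteq K$ and $e(S^*)<B$. In either case of Lemma 4.1,
$$e(S)\ge(1-\theta)e(S^*),\qquad e(S)\ge e(S^*)-\eta e_{\max}.$$
The first inequality gives $1+\rho\le(1+\rho^*)/(1-\theta)<1+\bar\rho$, so the pair is recorded. The second bounds its cost, which is $\max\{0,L-e(S)\}$. ∎

Theorem 4.13 of [1] states that, when $\bar\rho\ge1$, their Algorithm 3 achieves cost $\max\{\mathrm{OPT},e_{\max}\}$ with no margin on the rate. The next example contradicts this statement.

**Example 4.4.** Let $\tau=20$, $\vec e=(10,4,4,4)$ and $m_i=e_i/28$. Then $l_i=28$ for all $i$, and $\bar\rho=9/5$. The pair $(\{2,3,4\},4/3)$ is valid, because $28\le28<20+28/3$.

Algorithm 3 of [1] first adds agent 1, at rate $9/5$. It then tries agent 2 at the tentative rate $1$, and stops because $28\ge20+2\cdot4$. Its rate is still $\bar\rho$, so it reports that there is no solution. The proof in [1] assumes that a tentative rate below the optimum is always adopted, which fails here. Their result for external investments is unaffected.

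Unless $\mathrm P=\mathrm{NP}$, no other polynomial-time algorithm achieves that guarantee, and the margin in Theorem 4.3 cannot be dropped.

**Theorem 4.5.** *The following hold even for games with $\bar\rho\ge1$.*

1. *It is NP-hard to find a valid matching fund of cost at most $\max\{\mathrm{OPT},e_{\max}\}$ whenever a valid one exists.*
2. *It is NP-hard to decide whether any valid matching fund exists.*

*Proof.* Take a Subset Sum instance as in Theorem 3.2, with $p\ge2$. Put
$$N=C+1,\qquad k=p+1,\qquad V=kN+t,\qquad L=2V,\qquad\tau=L\Big(1-\frac N{V+1}\Big).$$
We leave $\tau$ rational, since the game can be scaled afterwards. There are $p$ agents with endowments $N+c_i$ and $k$ agents with endowment $N$. Let $m_i=e_i/L$. Then $l_i=L$ for all $i$, $\bar\rho>2$, and $e_{\max}<2N<V-1/2$.

Every valid $(S,\rho)$ has $e(S)\le V$. Indeed, if $S$ has a member of endowment $N$, then (12) gives $e(S)<NL/(L-\tau)=V+1$. Otherwise $e(S)\le pN+C<V$. The cost is therefore at least $L-e(S)\ge V$.

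Since $C<N$, the equality $e(S)=V$ forces the numbers $c_i$ in $S$ to sum to $t$. Conversely, a Subset Sum solution can be filled up to size $k$ with agents of endowment $N$. The resulting set is valid at rate $1$ and cost $V$, because $2(V-N)<\tau$.

So a YES instance has $\mathrm{OPT}=V>e_{\max}$, and a NO instance has no valid pair of cost at most $V$. This proves the first claim.

For the second claim, add an agent with endowment $\tau$ and reward level $(V-1/2)/L$. Her reward level is the largest, so now $1+\bar\rho=L/(V-1/2)>2$. She belongs to no valid set. Any other member would violate the upper bound in (12), and on her own she needs $\rho\ge\bar\rho$.

A valid set must now satisfy $e(S)\ge L/(1+\rho)>V-1/2$, and hence $e(S)=V$. So a valid pair exists exactly in the YES case. ∎

### 4.3 Hardness of Additive Approximation

We use ETH in the following form [7]: for some $\zeta>0$, 3SAT with $\nu$ clauses cannot be solved in time $O(2^{\zeta\nu})$.

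**Theorem 4.6.** *Consider either intervention, and the task of finding a valid pair of cost at most $\eta e_{\max}$ in a game with $\mathrm{OPT}=0$. Let $\ell$ be the input length.*

1. *Unless $\mathrm P=\mathrm{NP}$, the task cannot be solved in time $\mathrm{poly}(\ell,\log(1/\eta))$.*
2. *Under ETH, there is a constant $\beta>0$ such that it cannot be solved in time $\mathrm{poly}(\ell)\,\eta^{-\beta}$.*

*Both statements hold when all reward levels are equal and $\bar\rho\ge1$.*

*Proof.* Use the game in the proof of Theorem 3.2 with $N=3k^4H^2$, and let $\eta=1/(2N)$. Then $\eta e_{\max}=1/2$. The common reward level is at most $1/3$, so $\bar\rho\ge1$.

A YES instance has $\mathrm{OPT}=0$. In a NO instance, (3), (11) and (12) show that every valid intervention costs at least $1$. So an algorithm for the task decides Subset Sum, which proves the first statement.

The textbook reduction [3] turns a 3SAT formula with $\nu$ clauses into a Subset Sum instance with $O(\nu)$ numbers of $O(\nu)$ bits. Then $1/\eta=2^{O(\nu)}$, and a small enough $\beta$ contradicts ETH. ∎

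## 5 Discussion and Conclusion

The difficulty of cooperation in the pivotal participation game depends on how the agents coordinate. For pure and correlated equilibria, the problem is NP-complete even among nearly identical agents, but only when the numbers are large. For mixed equilibria it is $\mathrm{NP}^{\mathrm{PP}}$-hard in general, and it remains NP-hard with small numbers. For the cost of inducing a pure equilibrium, additive error $\eta e_{\max}$ is achievable in time polynomial in $1/\eta$, with a margin on the rate in the case of matching funds. Under ETH, this dependence cannot be made subpolynomial.

Two questions remain. Our completeness results for mixed equilibria concern the gap problem, and for the exact problem we prove only hardness. It would be interesting to know whether the exact problem with unary input is complete for the existential theory of the reals. Also, the games in Theorem 3.4 have reward levels close to one and one very large endowment. We do not know whether hardness beyond NP persists for the nearly identical agents of Theorem 3.2.
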